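# Semi-Local Convergence of $k$-Step Frozen Methods without Continuity of the Linear Operator: Criteria with Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the method that freezes an invertible linear operator $A(x_n)$ during $k$ Newton-like steps for $F(x)=0$. The derivative $F'$ is only center-Lipschitz, and $A(x)$ need not be continuous or close to $A(x_0)$. Let $E=I-A^{-1}J$, where $J$ is the derivative at the current or the initial point. We prove convergence when the Kantorovich parameter is at most an explicit constant times $1-\rho$ if $\|E\|\le\rho<1$, or times $\sqrt{1-\rho^k}$ if $0\le E\le\rho I$ in a Hilbert space. For $J=F'(x_0)$, both bounds are optimal up to a constant factor for every $k$. If we assume only $\|E^k\|\le\theta<1$ and a resolvent bound $R$ of Ritt type, the bounds become $(1-\theta)R^{-3}$ in Hilbert spaces and $(1-\theta)R^{-4}$ in Banach spaces, up to powers of $\log R$. For $R\ge9$, these are optimal up to such powers among criteria independent of $k$.

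**Keywords:** Banach space; $k$-step method; frozen operator; semi-local convergence; resolvent condition

## 1. Introduction

Throughout, $X$ and $Y$ are Banach spaces, $D\subset X$ is open, and $\mathcal L(X,Y)$ is the space of bounded linear operators. We write $U(w,d)$ and $\bar U(w,d)$ for the open and closed balls with center $w$ and radius $d$.

When Newton's method is applied to an equation
$$F(x)=0,\qquad F:D\to Y,\tag{1}$$
much of the work goes into forming and factoring $F'$. It is therefore common to substitute a cheaper operator $A(x)\in\mathcal L(X,Y)$ and to reuse it. With $A_n=A(x_n)$, the resulting $k$-step method is
$$x_n^{(0)}=x_n,\qquad x_n^{(j)}=x_n^{(j-1)}-A_n^{-1}F(x_n^{(j-1)})\quad(1\le j\le k),\qquad x_{n+1}=x_n^{(k)}.\tag{2}$$
We call the passage from $x_n$ to $x_{n+1}$ a cycle.

The case $A=F'$ is treated in [1]. Argyros and George [2] considered a general $A$. Their main assumptions are $\|A_0^{-1}\|\le\beta$, a Lipschitz constant $K$ for $F'$, and
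$$\|A(x)-A_0\|\le L\|x-x_0\|+\ell,\qquad \|A(x)-F'(x)\|\le M\|x-x_0\|+\mu.\tag{3}$$
Their Theorem 1 needs a correction (see Remark 3). The classical criterion under these assumptions, in the theory of Dennis [3] and Yamamoto [4], is
$$\beta(\ell+\mu)<1,\qquad 2\beta\max\{K,L+M\}\,\|A_0^{-1}F(x_0)\|\le(1-\beta(\ell+\mu))^2.\tag{4}$$
Refinements with restricted domains and generalized Lipschitz conditions appear in [5,6]. For inexact Newton steps with relative residual $\rho$, Ferreira and Svaiter [7] obtained the criterion $2h\le(1-\rho)^2/(1+\rho)^2$, where $h$ is the Kantorovich parameter. This criterion and (4) require a single step to contract, lose the square of the contraction margin, and gain nothing from freezing.

We remove both conditions in (3), as well as the constant $K$. Theorem 1 gives explicit criteria in terms of the linear iteration operator of each cycle, and Theorem 2 shows that their exponents are optimal. In particular, freezing can enlarge the convergence region. For self-adjoint operators with $0<F'(x_0)\le A(x)\le\kappa F'(x_0)$, the largest admissible $h$ in the energy norm has exact order $\min\{1,\sqrt{k/\kappa}\}$.

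Several tools come from other areas. Stabilizing a switched linear system by a dwell time is a standard idea in control [8]. The relation between Ritt's resolvent condition and the decay of $E^m-E^{m+1}$ is due to Nagy and Zemánek [9] and Lyubich [10]. The bound of order $R\log R$ on the powers is due to Bakaev (see [11]). Weighted Hölder norms and maximal regularity come from parabolic equations and their discretizations [12–14]. Identity (10) is a discrete analogue of Angenent's time-scaling argument [15].

Section 2 lists the conditions. Convergence is proved in Section 3 and optimality in Section 4. Section 5 summarizes the results and their limits.

## 2. Convergence Conditions

For $E\in\mathcal L(X,X)$ with spectral radius less than one, set
$$R(E)=\max_{|\zeta|=1}\|(I-E)(\zeta-E)^{-1}\|\ge1.$$
If $X$ is real, resolvents are taken in a fixed complexification whose norm extends that of $X$. For a Hilbert space we use the Hilbert complexification. The identity
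$$(\zeta-1)(\zeta-E)^{-1}=I-(I-E)(\zeta-E)^{-1}\tag{5}$$
shows that $R(E)$ differs by at most one from the usual Ritt constant.

Fix $k\ge1$, $\rho,\theta\in[0,1)$ and $R\ge1$, and put $\Lambda=6+\log_2R$. Condition (C) has four parts.

**(c1)** $F$ is Fréchet differentiable, $F'(x_0)$ is invertible, and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$ with $\eta>0$.

**(c2)** $\bar U(x_0,r)\subset D$, and on this ball
$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le K_0\|x-x_0\|.$$
Set $h=K_0\eta$.

**(c3)** For each $x\in\bar U(x_0,r)$, $A(x)$ is invertible, and an operator $J(x)\in\mathcal L(X,Y)$ is given with
$$\|F'(x_0)^{-1}(J(x)-F'(x_0))\|\le K_0\|x-x_0\|.$$
Set $E(x)=I-A(x)^{-1}J(x)$. Both $J(x)=F'(x)$ and $J(x)=F'(x_0)$ are allowed.

**(c4)** One row of the following table holds for all $E=E(x)$, $x\in\bar U(x_0,r)$.

| Case | $X$ | Assumption on $E$ | Upper bound on $h$ | $r$ |
|---|---|---|---|---|
| I | Banach | $\lVert E\rVert\le\rho$ | $(1-\rho)/14$ | $3\eta$ |
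| II | Hilbert | $E=E^*$, $0\le E\le\rho I$ | $\sqrt{1-\rho^k}/125$ | $3\eta$ |
| III | Hilbert | $\lVert E^k\rVert\le\theta$, $R(E)\le R$ | $(1-\theta)/(14R^3\Lambda^2)$ | $2R\Lambda\eta$ |
| IV | Banach | $\lVert E^k\rVert\le\theta$, $R(E)\le R$ | $(1-\theta)/(10^5R^4\Lambda^3)$ | $28R\Lambda\eta$ |

In Cases I and II we put $\theta=\rho^k$. No condition compares the values of $A$ at two different points.

## 3. Semi-Local Convergence

We begin with four lemmas about one cycle. In them, $E$ is a fixed operator with spectral radius less than one and $R(E)\le R$, and $P=I-E$. The first lemma gives explicit constants for estimates of a known type [9–11].

**Lemma 1.** *For $m\ge1$,*
$$\|E^m\|\le3R\Lambda,\qquad\|PE^m\|\le\frac{5R^2}{m},\qquad\|P^2E^m\|\le\frac{30R^3}{m^2}.$$

**Proof.** By (5) and the maximum principle, $\|(\zeta-1)(\zeta-E)^{-1}\|\le2R$ for $|\zeta|\ge1$. In particular, $\|(e^{it}-E)^{-1}\|\le\pi R/|t|$ for $0<|t|\le\pi$. A Neumann series along each radius shows that the spectrum lies inside the curve
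$$\zeta(t)=\Big(1-\frac{|t|}{2\pi R}\Big)e^{it},\qquad|t|\le\pi,$$
and that $\|P(\zeta-E)^{-1}\|\le2R$ on it. On this curve,
$$|\zeta'|\le1.02,\qquad |t|/3\le|1-\zeta|\le1.02|t|,\qquad|\zeta|^m\le e^{-m|t|/(2\pi R)}.$$
For $\varphi$ holomorphic near the closed unit disc, Cauchy's formula gives
$$\|P\varphi(E)\|\le\frac R3\int_{-\pi}^{\pi}|\varphi(\zeta(t))|\,dt.\tag{6}$$
The choices $\varphi=\zeta^m$ and $\varphi=(1-\zeta)\zeta^m$ yield the second and third bounds.

For the first bound, take
$$\varphi(\zeta)=\frac{\zeta^m-(1+m(1-\zeta))^{-1}}{1-\zeta}=\frac m{1+m(1-\zeta)}-\sum_{i=0}^{m-1}\zeta^i.$$
Use $|\varphi|\le2m$ for $|t|\le1/m$, and $|\varphi|\le3e^{-m|t|/(2\pi R)}/|t|+9/(mt^2)$ elsewhere. The integral in (6) is then at most $22+6(1+\ln(2\pi R))\le40+6\ln R$. Moreover, $P\varphi(E)=E^m-(I+mP)^{-1}$, and the resolvent bound at $\zeta=1+1/m$ gives $\|(I+mP)^{-1}\|\le2R$. Hence $\|E^m\|\le16R+2R\ln R\le3R\Lambda$. ∎

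Summing the bounds on $\|PE^m\|$ over a cycle would cost a factor $\log k$. We avoid this by measuring the cycle as a whole. Sequences $u=(u_1,\dots,u_p)\in X^p$ are extended by $u_j=0$ for $j\le0$. Define
$$(Tg)_j=\sum_{m=0}^{j-1}PE^mg_{j-m},$$
so that $v=Tg$ solves $v_j=Ev_{j-1}+Pg_j$. For the constant sequence $g_j=d$, we have $(Tg)_j=(I-E^j)d$.

Call a triple $(a,\gamma,\nu)$ *admissible* if, for every $p\ge1$, there is a norm $[\,\cdot\,]$ on $X^p$ with the following properties.

- **(P1)** $[Tg]\le a\|d\|$ if $g_1=\dots=g_p=d$.
- **(P2)** $[Tg]\le\gamma\varepsilon[u]$ if $g_1=0$ and $\|g_j-g_i\|\le\varepsilon\|u_{j-1}-u_{i-1}\|$ for $1\le i<j\le p$.
- **(P3)** $\|u_p\|\le\nu[u]$.

The inequality assumed in (P2) then holds for $i\le0$ as well.

**Lemma 2.** *In every Banach space, $(14R\Lambda,\,60R^2\Lambda,\,1)$ is admissible.*

**Proof.** Put $\alpha=1/\Lambda\le1/6$, so that $(64R)^\alpha=2$. For $0\le i<j\le p$, write $l=j-i$ and $\omega=(l/j)^\alpha$. Define
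$$[u]=\max_{0\le i<j\le p}\frac{\|u_j-u_i\|}{\omega}.$$
The pair $(i,j)=(0,p)$ gives (P3).

By Lemma 1, $\|E^i-E^j\|\le6R\Lambda$ and $i\|E^i-E^j\|\le5R^2l$. Thus $j\|E^i-E^j\|\le7R^2\Lambda l$, and
$$\|E^i-E^j\|\le7R\Lambda\min\{1,Rl/j\}\le14R\Lambda\omega.\tag{7}$$
This proves (P1).

Now let $[g]\le1$, $v=Tg$ and $H_m=PE^m$. Since $\sum_{m=0}^{l-1}H_m=I-E^l$, we have
$$\begin{aligned}v_j-v_i={}&(I-E^l)(g_j-g_i)+(E^i-E^j)g_i+\sum_{m=1}^{l-1}H_m(g_{j-m}-g_j)\\&+\sum_{m=1}^{i-1}(H_{m+l}-H_m)(g_{i-m}-g_i).\end{aligned}$$
By Lemma 1 and (7), the first three terms have norms at most $6R\Lambda\omega$, $14R\Lambda\omega$ and $5R^2\Lambda\omega$. The fourth has norm at most
$$10R^2i^{-\alpha}\sum_{m=1}^{i-1}m^{\alpha-1}\min\{1,3Rl/m\},\tag{8}$$
and it vanishes if $i\le1$. If $i\le l$, then $\omega\ge2^{-\alpha}$, and (8) is at most $10R^2\Lambda\le12R^2\Lambda\omega$. If $i>l$, then $j<2i$, and comparison with the integral over $(0,\infty)$ bounds (8) by
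$$\frac{10R^2(3Rl/i)^\alpha}{\alpha(1-\alpha)}\le12(6R)^\alpha R^2\Lambda\omega\le24R^2\Lambda\omega.$$
Therefore $[Tg]\le49R^2\Lambda[g]$ for every $g$. The assumptions of (P2) give $[g]\le2^\alpha\varepsilon[u]$, and $49\cdot2^{1/6}<60$. ∎

**Lemma 3.** *In a Hilbert space, $(R,2R,\Lambda)$ and $(R,2R,\sqrt{1+4R})$ are admissible.*

**Proof.** Write $\|u\|_2^2=\sum_{j=1}^p\|u_j\|^2$ and $(D_mu)_j=u_j-u_{j-m}$. Define
$$[u]_0=\sup_{m\ge1}\frac{\|D_mu\|_2}{\sqrt m},\qquad[u]_1=\frac{\|(j(D_1u)_j)_j\|_2}{\sqrt p},\qquad[u]=\max\Big\{[u]_0,\frac{[u]_1}{2R}\Big\}.$$
Taking $m=p$ shows that $\|u\|_2\le\sqrt p\,[u]_0$. Parseval's identity gives $\|Tg\|_2\le R\|g\|_2$. As $T$ commutes with $D_m$,
$$[Tg]_0\le R[g]_0.\tag{9}$$

For $v=Tg$, substitution in the recursion shows that $y_j=j(D_1v)_j-v_j$ satisfies $y_0=0$ and
$$y_j=Ey_{j-1}+P\big((j-1)(D_1g)_j-v_{j-1}\big).\tag{10}$$
Consequently,
$$[v]_1\le(1+R)[v]_0+Rp^{-1/2}\|((j-1)(D_1g)_j)_j\|_2.\tag{11}$$
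In (P1), we have $[g]_0=\|d\|$ and the last term of (11) vanishes, so $[v]\le R\|d\|$. In (P2), we have $[g]_0\le\varepsilon[u]_0$ and the last term of (11) is at most $R\varepsilon[u]_1$, so $[v]\le2R\varepsilon[u]$.

For (P3), let $[u]\le1$ and set $\bar u_m=m^{-1}\sum_{j=p-m+1}^pu_j$. The Cauchy–Schwarz inequality gives
$$\|\bar u_m-\bar u_{2m}\|\le\frac{\|D_mu\|_2}{2\sqrt m}\le\frac12,\qquad\|\bar u_m\|\le1\quad(m\ge p),$$
$$\|u_p-\bar u_m\|\le\sum_{j=p-m+2}^p\|(D_1u)_j\|\le4R\sqrt{m/p}\quad(m\le p/2).$$
Choose $m=\max\{1,\lfloor p/(16R^2)\rfloor\}$. Then $m\ge p/(32R^2)$ and $\|u_p-\bar u_m\|\le1$, this difference being zero if $m=1$. At most $6+2\log_2R$ doublings bring $m$ to $p$ or beyond. Hence $\|u_p\|\le5+\log_2R\le\Lambda$.

Alternatively, sum the inequalities
$$j\|u_j\|^2-(j-1)\|u_{j-1}\|^2\le\|u_j\|^2+2j\|u_j\|\,\|(D_1u)_j\|$$
over $1\le j\le p$. This gives $\|u_p\|^2\le[u]_0^2+2[u]_0[u]_1\le1+4R$. ∎

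**Lemma 4.** *Let $(a,\gamma,\nu)$ be admissible, with $\gamma\ge2$ and $B=\nu a\ge2$. Let $N$ be an $\varepsilon$-Lipschitz map into $X$ on a set containing $0,e_0,\dots,e_{p-1}$, with $N(0)=0$ and $2B\gamma\varepsilon\le1$. If*
$$e_j=Ee_{j-1}-PN(e_{j-1}),\qquad1\le j\le p,\tag{12}$$
*then $\|E^p\|\le B+1$ and $\|e_p-E^pe_0\|\le2B\gamma\varepsilon\|e_0\|$.*

**Proof.** Properties (P1) and (P3) give $\|I-E^p\|\le B$. Put
$$u_j=e_j-e_0,\qquad d=-e_0-N(e_0),\qquad g_j=N(e_{j-1})-N(e_0).$$
Then $u_j=(I-E^j)d-(Tg)_j$, so $[u]\le a(1+\varepsilon)\|e_0\|+\gamma\varepsilon[u]$. Since $\gamma\varepsilon\le1/4$ and $\varepsilon\le1/8$, it follows that $[u]\le\frac32a\|e_0\|$. Finally,
$$e_p-E^pe_0=-(I-E^p)N(e_0)-(Tg)_p$$
has norm at most $(B\varepsilon+\frac32B\gamma\varepsilon)\|e_0\|\le2B\gamma\varepsilon\|e_0\|$. ∎

We can now prove the main result.

**Theorem 1.** *Under Condition (C), Method (2) is well defined, and all $x_n^{(j)}$ lie in $\bar U(x_0,r)$. They converge to a solution $x^*$ of (1), with*
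$$\|x_n-x^*\|\le\tfrac98\eta\,q^n,\qquad\|x_n^{(j)}-x^*\|\le rq^n,\qquad q=\frac{7+\theta}8.$$
*The solution is unique in $\bar U(x_0,r)$. It is also unique in any larger ball $\bar U(x_0,r^*)$ on which (c2) holds, provided $K_0(\frac98\eta+r^*)<2$.*

**Proof.** After multiplying $F$, $A$ and $J$ by $F'(x_0)^{-1}$, we may assume $F'(x_0)=I$. In every case $h\le1/14$. Put $r_0=\frac98\eta$.

The map $x\mapsto x-F(x)$ is a contraction of $\bar U(x_0,r_0)$ into itself, because $\eta+K_0r_0^2/2\le r_0$ and $K_0r_0<1$. Let $x^*$ be its fixed point. Any solution $y^*\in\bar U(x_0,r^*)$ satisfies
$$\|y^*-x^*\|\le\tfrac12K_0(r_0+r^*)\|y^*-x^*\|$$
by the mean value inequality. Since also $K_0(r_0+r)<2$, both uniqueness claims follow.

Choose constants as follows, using Lemmas 2 and 3. In Case II, the spectral theorem gives $R(E)=1$.

| Case | $B$ | $\gamma$ | $b$ |
|---|---|---|---|
| I | – | – | $1$ |
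| II | $\sqrt5$ | $2$ | $3/2$ |
| III | $R\Lambda$ | $2R$ | $B+2$ |
| IV | $14R\Lambda$ | $60R^2\Lambda$ | $B+2$ |

In each case $(1+b)r_0\le r$, so $\bar U(x^*,br_0)\subset\bar U(x_0,r)$.

Suppose that $\|x_n-x^*\|\le r_0$, as holds for $n=0$. Then $\|J(x_n)-I\|\le2K_0r_0<1$. Set
$$E=E(x_n),\qquad e_j=x_n^{(j)}-x^*,\qquad N(e)=J(x_n)^{-1}F(x^*+e)-e.$$
We have $N(0)=0$, and on $\|e\|\le br_0$,
$$\|N'(e)\|\le\frac{(3+b)K_0r_0}{1-2K_0r_0}\le\varepsilon:=\tfrac32(3+b)h.$$
The errors obey (12) as long as they remain in this ball. It is therefore enough to prove
$$\|e_j\|\le b\|e_0\|\quad(0\le j\le k),\qquad\|e_k\|\le q\|e_0\|.\tag{13}$$

*Case I.* Here $\varepsilon=6h$ and $\|P\|\le2$. Each step multiplies the norm of the error by at most $\rho+12h\le(7+\rho)/8$. By convexity, $((7+\rho)/8)^k\le q$.

*Cases III and IV.* Here $B\ge6$, so $\varepsilon\le3Bh$. Condition (c4) gives $7B^2\gamma h\le1-\theta$, whence $2B\gamma\varepsilon\le\frac67(1-\theta)$. Applying Lemma 4 successively for $p=1,\dots,k$, we get $\|e_p\|\le(B+2)\|e_0\|$ and
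$$\|e_k\|\le\big(\theta+\tfrac67(1-\theta)\big)\|e_0\|\le q\|e_0\|.$$

*Case II.* Here $\varepsilon=6.75h\le0.054\sqrt{1-\theta}$, so $2B\gamma\varepsilon=4\sqrt5\,\varepsilon\le1/2$. Since $\|E^p\|\le1$, successive applications of Lemma 4 give $\|e_p\|\le\frac32\|e_0\|$. They also show that
$$\xi=e_k-E^ke_0=-\sum_{j=0}^{k-1}E^{k-1-j}PN(e_j)$$
satisfies $\|\xi\|^2\le80\varepsilon^2\|e_0\|^2$.

To obtain the square root in (c4), we show that $\xi$ is almost orthogonal to $E^ke_0$. By self-adjointness and the inequality $k\lambda^k(1-\lambda)\le1-\lambda^k$ on $[0,1]$,
$$2|\langle E^ke_0,\xi\rangle|\le3\varepsilon\|e_0\|\,k\|PE^ke_0\|\le\tfrac12\|(I-E^k)e_0\|^2+\tfrac92\varepsilon^2\|e_0\|^2.$$
Moreover, $\tau^2+\frac12(1-\tau)^2\le\frac12(1+\theta)$ for $0\le\tau\le\theta$. Applying this to the spectrum of $E^k$ yields
$$\|e_k\|^2\le\Big(\frac{1+\theta}2+84.5\,\varepsilon^2\Big)\|e_0\|^2\le\frac{3+\theta}4\|e_0\|^2\le q^2\|e_0\|^2.$$

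Thus (13) holds in all cases, and induction on $n$ completes the proof. ∎

**Corollary 1.** *Let $X=Y$ be a Hilbert space, and let $F'(x_0)$ be self-adjoint, positive and invertible. Assume (c1) and (c2), with $r=3\eta$, in the energy norm $\langle F'(x_0)v,v\rangle^{1/2}$. Suppose that on this ball $A(x)$ is self-adjoint and $F'(x_0)\le A(x)\le\kappa F'(x_0)$. If*
$$h\le\frac1{160}\min\Big\{1,\sqrt{k/\kappa}\Big\},$$
*then the conclusions of Theorem 1 hold with $\theta=(1-1/\kappa)^k$.*

**Proof.** Take $J=F'(x_0)$. In the energy inner product, $E(x)$ is self-adjoint with spectrum in $[0,1-1/\kappa]$. Since $1-(1-1/\kappa)^k\ge(1-e^{-1})\min\{1,k/\kappa\}$, Case II applies. ∎

**Remark 1.** The gain over (4) is unbounded even for constant $A$. On Euclidean $\mathbb R^2$, let $F(t,y)=(t-t^2/2-\eta,\,y)$, $x_0=0$ and $A=\operatorname{diag}(1,\kappa)$. Even in its affine invariant form, (4) requires $\eta\le1/(2\kappa^2)$. Corollary 1 requires $\eta\le\min\{1,\sqrt{k/\kappa}\}/160$.

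**Remark 2.** Cases III and IV cannot be reduced to one-step contraction by changing the norm. Suppose that $E(x)$ takes the values $\begin{pmatrix}0&2\\0&0\end{pmatrix}$ and $\begin{pmatrix}0&0\\2&0\end{pmatrix}$. Their product has the eigenvalue $4$, so no norm makes both of them contractions. They nevertheless satisfy the assumption of Case III for every $k\ge2$, with $\theta=0$ and $R=7$.

**Remark 3.** Theorem 1 of [2] is not valid as printed. Take $k=3$, $F(x)=0.9x-1$, $x_0=0$, $A(0)=1$ and $A(x)=0.4$ for $x\ne0$. In the notation of [2], $\beta=\eta=1$, $\ell=0.6$ and $\mu=0.5$, while $K,K_0,L,M$ may be arbitrarily small. The smallest positive root of Equation (25) there is close to $4.26$, and Condition (20) holds because $0.6<(\sqrt5-1)/2$. However, $x_1=1.11\ne10/9$, and every later step multiplies the error by $-5/4$.

A valid replacement is (4), which has better numerical constants than Theorem 1 when $A$ is close to $F'$. For completeness, we record that the classical argument [3,4] works for every $k$.

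**Proposition 1.** *Let $c,\sigma>0$ and $0<2\sigma\|F(x_0)\|\le c^2$. Let $t^*$ be the smaller zero of $\psi(t)=\|F(x_0)\|-ct+\sigma t^2/2$, and let $F$ be differentiable on $D\supset\bar U(x_0,t^*)$. Suppose that on $U(x_0,t^*)$ the map $F'$ is $\sigma$-Lipschitz, the operators $A(x)$ are invertible and uniformly bounded, and*
$$\|A(x)v\|-\|(A(x)-F'(x))v\|\ge(c-\sigma\|x-x_0\|)\|v\|\qquad(v\in X).$$
*Then Method (2) converges to a solution for every $k$.*

**Proof.** Let $z$ be an iterate in cycle $n$. Let $t$ and $t_0$ be the sums of the step lengths up to $z$ and up to $x_n$. Assume inductively that $t<t^*$ and $\|F(z)\|\le\psi(t)$. The next step $v$ has length $\tau\le\psi(t)/(c-\sigma t)<t^*-t$, and
$$\|F(z+v)\|\le\|F(z)\|-(c-\sigma t_0)\tau+\sigma(t-t_0+\tau/2)\tau\le\psi(t+\tau).$$
So the step lengths are summable, and $F(z)=-A_nv\to0$. ∎

To recover (4), give $Y$ the norm $\|A_0^{-1}\cdot\|$, and take $c=1-\beta(\ell+\mu)$ and $\sigma=\beta\max\{K,L+M\}$.

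## 4. Optimality of the Conditions

By a *counterexample* for one of the four cases, we mean a finite-dimensional problem with $D=X=Y$ and the following properties:

- $F'(x_0)=I$, condition (c1) holds, and $F'$ is $K_0$-Lipschitz on all of $X$;
- (c3) and the assumption on $E$ in that case hold everywhere, with $J=F'(x_0)$;
- $F(x_n)$ does not tend to zero.

**Theorem 2.** *Counterexamples exist with the following values of $h$, where $C$ is an absolute constant.*

1. *In Case I, $h\le2(1-\rho)$, for every $k$ and $\rho$.*
2. *In Case II, $h\le4\sqrt{1-\rho^k}$, for every $k$ and $\rho$.*
3. *In Case III, $h\le C(1-\theta)R^{-3}$, for every $\theta$ and $R\ge9$, with $k=2$.*
4. *In Case IV, $h\le C(1-\theta)\Lambda^2R^{-4}$, for every $\theta$ and $R\ge9$, with $k=\lfloor R/9\rfloor+1$.*

**Proof.** *Case I.* On Euclidean $\mathbb R^2$, put $\varepsilon=(1-\rho)/(1+\rho)$ and
$$F(t,y)=(t-1,\,(1+\varepsilon t)y-1),\qquad x_0=0,\qquad A^{-1}=\operatorname{diag}(1,1+\rho).$$
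Then $E=\operatorname{diag}(0,-\rho)$, $K_0=\varepsilon$ and $\eta=\sqrt2$. The iterates alternate between $(1,1+\rho)$ and $(1,0)$, where $\|F\|=1$.

*Case II.* Put $\delta=1-\rho$. If $k\delta>1/8$, then $4\sqrt{1-\rho^k}>1$. In this event take $F(t)=t-t^2/2-1$ on $\mathbb R$, with $x_0=0$ and $A=1$. It has $h=1$ and $|F|\ge1/2$.

Now let $k\delta\le1/8$ and $\varepsilon=\sqrt{8k\delta}$. Let $W$ be the rotation of $\mathbb R^2$ by a right angle, and choose $d\in\mathbb R^2$ with $\|d\|^2=1/8$. On Euclidean $\mathbb R\times\mathbb R^2$, take
$$F(t,y)=(t-1,\ y-\varepsilon tWy-d),\qquad x_0=0.$$
Then $K_0=\varepsilon$ and $h=3\sqrt{k\delta}\le4\sqrt{1-\rho^k}$. The only solution is $(1,y^*)$, where $y^*=(I-\varepsilon W)^{-1}d$.

At a point $(1,y)$ with $y\ne y^*$, put $w=(y-y^*)/\|y-y^*\|$, and let $A^{-1}=\operatorname{diag}(1,\delta,1)$ in the basis $(1,0),(0,w),(0,Ww)$. At all other points let $A=I$. Thus $0\le E\le\rho I$ everywhere.

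The first step leads to $(1,d)$, and $d\ne y^*$. The remaining steps of the first cycle multiply the error by $\varepsilon W$, so the error at $x_1$ is nonzero. In each later cycle, write the error as $\alpha_jw+\beta_jWw$, scaled so that $(\alpha_0,\beta_0)=(1,0)$. Then
$$\alpha_{j+1}=(1-\delta)\alpha_j-\delta\varepsilon\beta_j,\qquad\beta_{j+1}=\varepsilon\alpha_j.$$
By induction, $0\le\beta_j\le1$ and $1-2j\delta\le\alpha_j\le\alpha_{j-1}$ for $1\le j\le k$. Therefore
$$\alpha_k^2+\beta_k^2\ge(1+\varepsilon^2)\alpha_k^2\ge(1+8k\delta)(1-4k\delta)\ge1.$$
So the norm of the error at $x_n$ is nondecreasing for $n\ge1$, and it is a lower bound for $\|F(x_n)\|$.

*Cases III and IV.* Put $m=\lfloor R/9\rfloor$ and $l=k-1$. Thus $l=1$ in Case III and $l=m$ in Case IV. Let $Z=V\oplus V'$, where $V$ has the basis $b_1,\dots,b_l,f$ and $V'$ has the basis $c_1,\dots,c_l$. Let $X=Z\oplus Z$.

In Case III all norms are Euclidean. In Case IV, $V$ has the $\ell^1$ norm, $V'$ has the $\ell^p$ norm with $p=3+\log_2m$, and the direct sums have the sum norm. The same formulas define the norms of the complexifications.

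Denote the $V'$-component of $\xi\in Z$ by $y$. Define
$$G(\xi)=\|y\|^{2-p}\sum_{i=1}^l|y_i|^pb_i,\qquad F(\xi_1,\xi_2)=(\xi_1-G(\xi_1),\ \xi_2-G(\xi_2)),$$
with $G(\xi)=0$ if $y=0$. In Case III this means $G(\xi)=y_1^2b_1$, and $K_0=2$.

In Case IV, consider the maps $\sum|y_i|^pb_i$ and $\|y\|^p$ on the sphere $\|y\|=1$. By Hölder's inequality, their first derivatives have norm at most $p$, and their second derivatives have norm at most $p^2$. The corresponding bounds for $\|y\|^{2-p}=(\|y\|^p)^{-(1-2/p)}$ are $p$ and $3p^2$. The product rule gives $\|G''\|\le6p^2$, and by homogeneity this holds whenever $y\neq0$. Since $G'$ is continuous and vanishes at $y=0$, we may take $K_0=6p^2$.

Define $S:Z\to Z$ by
$$Sb_i=b_{i+1},\quad Sc_i=c_{i+1}\quad(i<l),\qquad Sb_l=-mf,\quad Sc_l=\frac\theta mf,\quad Sf=0.$$
Choose $s>0$ so that
$$w=\theta f+lm^2s(b_l+mf)$$
has norm one. Its $f$-coordinate is at most one, so
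$$s\le\frac{1-\theta}{lm^3}.\tag{14}$$
Let $\phi=\langle\cdot,w\rangle$ in Case III, and let $\phi$ be the sum of the $V$-coordinates in Case IV. In both cases $\|\phi\|=\phi(w)=1$. Put
$$E(\xi_1,\xi_2)=(0,\ m\phi(\xi_1)c_1+S\xi_2).$$
This operator is nilpotent, and $E^k(\xi_1,\xi_2)=(0,\theta\phi(\xi_1)f)$. Hence $\|E^k\|=\theta$.

For $|\zeta|=1$, expand $(\zeta-E)^{-1}=\sum_j\zeta^{-j-1}E^j$. In Case III its norm is at most $1+(m+1)+1$. In Case IV its norm is at most $2m$ on $0\oplus V$, at most $m+1$ on $0\oplus V'$, and at most $2+m^{1+1/p}\le2+2m$ on $Z\oplus0$. In both cases $\|(\zeta-E)^{-1}\|\le4m$, and (5) gives $R(E)\le9m\le R$.

Start from $x_0=(sw,0)$, where $F'(x_0)=I$ and $\eta=s$. Let $A(x_0)=(I-E)^{-1}$. The first step leads to $(0,msc_1)$, and each further step of the cycle maps $(0,\xi)$ to $(0,S\xi+(I-S)G(\xi))$. By induction,
$$x_0^{(i+1)}=\big(0,\ msS^ic_1+im^2s^2(I-S)b_i\big),\qquad1\le i\le l.$$
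For $i=l$, this says that $x_1=(0,sw)$.

Define $A(x_1)$ from $A(x_0)$ by interchanging the two copies of $Z$, and let $A=I$ elsewhere. Then $x_2=x_0$, so $\|F(x_n)\|=s$ for all $n$. By (14), $h\le2(1-\theta)/m^3$ in Case III and $h\le6p^2(1-\theta)/m^4$ in Case IV. Since $m\ge R/18$ and $p\le\Lambda$, the proof is complete. ∎

**Remark 4.** In the setting of Corollary 1, these results determine how long the operator must be frozen. For a given $0<h\le1/160$, every $k\ge160^2\kappa h^2$ guarantees convergence. By the example for Case II with $\delta=1/\kappa$, no $k\le\kappa h^2/9$ does.

## 5. Conclusions

We have proved semi-local convergence of Method (2) under a center-Lipschitz condition on $F'$ and a condition on each frozen operator taken separately. Compared with [2] and with the criteria of [3,4,7], the gains are as follows.

1. The invertible operator $A$ may change arbitrarily between cycles within the class fixed in (c4). Neither (3) nor a Lipschitz condition on $F'$ is required.
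2. For contractive steps, the loss is linear in the margin $1-\rho$. For positive self-adjoint $E$, it is $\sqrt{1-\rho^k}$, so the guaranteed region grows with $k$. For $J=F'(x_0)$, both orders are exact for every $k$.
3. Single steps need not contract. If $\|E^k\|\le\theta<1$ and $R(E)\le R$, the optimal exponent of $R$ in a criterion uniform in $k$ is three in Hilbert spaces and four in Banach spaces.

The numerical constants have not been optimized, and Proposition 1 remains preferable when $A$ is close to $F'$ and $K$ is comparable to the center-Lipschitz constant. The exact powers of $\log R$ in Cases III and IV remain open.

## References

1. Amat, S.; Bermúdez, C.; Hernández-Verón, M.A.; Martínez, E. On an efficient $k$-step iterative method for nonlinear equations. *J. Comput. Appl. Math.* **2016**, *302*, 258–271.
2. Argyros, I.K.; George, S. Unified semi-local convergence for $k$-step iterative methods with flexible and frozen linear operator. *Mathematics* **2018**, *6*, 233.
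3. Dennis, J.E. Toward a unified convergence theory for Newton-like methods. In *Nonlinear Functional Analysis and Applications*; Rall, L.B., Ed.; Academic Press: New York, 1971; pp. 425–472.
4. Yamamoto, T. A convergence theorem for Newton-like methods in Banach spaces. *Numer. Math.* **1987**, *51*, 545–557.
5. Argyros, I.K.; George, S. On the convergence of Newton-like methods using restricted domains. *Numer. Algorithms* **2017**, *75*, 553–567.
6. Argyros, I.K.; George, S. Unified convergence analysis of frozen Newton-like methods under generalized conditions. *J. Comput. Appl. Math.* **2019**, *347*, 95–107.
7. Ferreira, O.P.; Svaiter, B.F. A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance. *J. Complexity* **2012**, *28*, 346–363.
8. Morse, A.S. Supervisory control of families of linear set-point controllers, Part 1: Exact matching. *IEEE Trans. Automat. Control* **1996**, *41*, 1413–1431.
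9. Nagy, B.; Zemánek, J. A resolvent condition implying power boundedness. *Studia Math.* **1999**, *134*, 143–151.
10. Lyubich, Yu. Spectral localization, power boundedness and invariant subspaces under Ritt's type condition. *Studia Math.* **1999**, *134*, 153–167.
11. Schwenninger, F.L. Functional calculus estimates for Tadmor–Ritt operators. *J. Math. Anal. Appl.* **2016**, *439*, 103–124.
12. Lunardi, A. *Analytic Semigroups and Optimal Regularity in Parabolic Problems*; Birkhäuser: Basel, 1995.
13. González, C.; Ostermann, A.; Palencia, C.; Thalhammer, M. Backward Euler discretization of fully nonlinear parabolic problems. *Math. Comp.* **2002**, *71*, 125–145.
14. Blunck, S. Maximal regularity of discrete and continuous time evolution equations. *Studia Math.* **2001**, *146*, 157–176.
15. Angenent, S.B. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh Sect. A* **1990**, *115*, 91–107.
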